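# Rotation and Reswitching of Project Choice in Frictional Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** I ask whether a match that is dropped when search becomes easier can be taken up again when search becomes easier still. The setting is the self-experimentation model of Pourbabaee (2024), with binary ability, conclusive breakthroughs, and a common cost and prize, extended to any bounded distribution of project qualities. Every increase in the meeting rate rotates the matching set around a single pivot quality. Yet the response of a given match can be almost arbitrary. Fix a project, and a reputation strictly between its frictionless bandit cutoff and its myopic cutoff. Every open set of meeting rates bounded away from zero and infinity is, for some distribution of projects, exactly the set on which this match is accepted. Outside that band of reputations, a dropped match never returns. With $m$ inferior project types, a match is accepted on at most $m+1$ intervals, and this bound is sharp. With two types, or a log-concave density, the cutoff of every project below the top is either increasing or U-shaped in the meeting rate. A closed-form inequality decides which.

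## 1 Introduction

In the standard theory of search, an agent who receives offers more often becomes more selective. Easier search raises the value of waiting, so an offer that is refused at one meeting rate is refused at all higher rates.

This reasoning is incomplete when the agent is learning her own ability. Consider a young venture capitalist who is offered a mediocre startup. A thicker deal flow makes it cheaper to wait for a better one. It also makes a proven record more valuable, and the startup at hand is a chance to earn one. Pourbabaee (2024) calls these forces the *opportunity cost effect* and the *learning effect*. With two project types, he shows that a higher meeting rate always expands the set of reputations at which the better project is accepted. In a numerical example, the set for the worse project first expands and then shrinks.

That example suggests that the learning effect dominates in thin markets and then gives way for good. The question of this paper is whether it can dominate again. More precisely, for a given project and a given reputation, *what can the set of meeting rates at which the match is accepted look like?* I say that the match *reswitches* if this set is disconnected.

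The main result is a complete answer. A match with a nonnegative expected flow payoff never reswitches. A match that a frictionless experimenter would abandon is never accepted. For every match in between, any open set of meeting rates bounded away from zero and infinity can occur. Moreover, the pattern can be generated by inferior projects that the agent, at her current reputation, refuses at every meeting rate. They matter because she might accept them after a success.

### 1.1 Organization of Results

Section 2 presents the model, with an arbitrary bounded pool of projects, and reduces the agent's decision to one inequality.

Section 3 compares different projects. For any pool and any two meeting rates, the boundaries of the two matching sets cross exactly once (Theorem 1). Sections above the pivot quality expand, and nonempty sections below it shrink.

Section 4 follows one match across all meeting rates. Theorem 2 characterizes the attainable patterns for projects below the top quality. Theorem 3 gives the sharp bound on the number of acceptance intervals when there are finitely many inferior types. Proposition 2 bounds the combined size of the swings in the cutoff.

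Section 5 shows that reswitching is impossible for the worst project in a pool, and for all projects in a *regular* pool (Theorem 4). It also gives a necessary and sufficient condition for a non-monotone cutoff, valid for every pool. Section 6 concludes, and the longer proofs are in the appendix.

### 1.2 Related Literature

The closest work is Pourbabaee (2024), from which I take the model and its terminology. He proves the cutoff structure for two project types. Proposition 1 below extends that result, and his equation (4.2), as a tool for the analysis. His U-shaped response is numerical (Example 1), and his Remark 2 describes a formal argument as out of reach. Theorem 4 supplies the argument and the exact parameter region. I am not aware of earlier work on rotation or reswitching in this model.

The learning technology is that of Keller, Rady and Cripps (2005), whose single-agent cutoff is the lower edge of the reswitching band. Wu (2026) studies arms that are correlated through an unknown difficulty, and finds that abandoned approaches are revisited over time. The reversals here occur across economies, at a fixed belief.

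In job search without learning (McCall, 1970), the reservation wage rises with the offer rate. Burdett and Ondrich (1985) and van den Berg (1994) use shape restrictions on the offer distribution to sign the resulting change in unemployment duration. My regularity condition is in their spirit, but here it is needed to discipline the acceptance rule itself. The learning effect resembles the entitlement effect of Mortensen (1977), in which accepting a job improves the terms of future search. The word *reswitching* comes from capital theory, where a technique can be optimal on disjoint ranges of the interest rate (Samuelson, 1966).

## 2 Model

### 2.1 Agent and the Pool of Projects

**Agent.** An agent discounts at rate $r>0$. Her ability is high or low, and she does not know which. Her *reputation* $\pi$ is the posterior probability that it is high.

**Projects.** A project has an observable quality $\lambda$. While it is held, it costs $c>0$ per unit of time. It succeeds at rate $\lambda$ if ability is high, and never if ability is low. A success pays one, raises the reputation to one, and ends the match. The agent may quit at any time.

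**Meetings.** A *pool* is a nonzero finite measure $\varphi$ on $(c,\infty)$ with bounded support. Its total mass is $|\varphi|$, and the top of its support is $\bar\lambda$. While unmatched, and only then, the agent meets projects with quality in $dq$ at rate $\kappa\varphi(dq)$, where $\kappa>0$ is the *meeting rate*. Pourbabaee's economy is the pool with masses $\varphi_a,\varphi_b$ at two qualities $\lambda_a<\lambda_b$.

### 2.2 Value Functions and the Acceptance Rule

Let $w(\pi)$ be the value of being unmatched, and $v_\lambda(\pi)$ the value of holding a $\lambda$-project. I define $v_\lambda$ for every $\lambda>0$, whether or not it belongs to the pool. Until a success arrives, only elapsed time is observed, so a stopping rule is a deadline $T$. With $p_t=1-\pi+\pi e^{-\lambda t}$,

$$
v_\lambda(\pi)=\sup_{T\ge0}\left\{\int_0^T e^{-rt}\Big[\lambda\pi e^{-\lambda t}\big(1+w(1)\big)-c\,p_t\Big]dt+e^{-rT}p_T\,w\Big(\frac{\pi e^{-\lambda T}}{p_T}\Big)\right\},\tag{2.1}
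$$

$$
rw(\pi)=\kappa\int\big(v_q(\pi)-w(\pi)\big)\,\varphi(dq).\tag{2.2}
$$

The *matching set* is $\mathcal M=\{(\lambda,\pi):v_\lambda(\pi)>w(\pi)\}$, with sections $\mathcal M_\lambda$. Its elements are the *accepted* matches. No match is accepted at $\pi=0$.

The analysis is simpler in the variables

$$
x=\frac{1-\pi}{\pi},\qquad \rho=\frac r\lambda,\qquad f=\frac r\kappa,\qquad \gamma=\frac cr,\qquad \omega=w(1),\qquad B=1+\omega+\gamma .
$$

Thus $x$ is the odds of low ability, $\rho$ measures the slowness of a project, and $f$ measures the friction. Let $\nu$ be the image of $\varphi$ under $q\mapsto r/q$, and put

$$
U(x)=\frac{w(\pi)+\gamma}{\pi},\qquad V_\rho(x)=\frac{v_\lambda(\pi)+\gamma}{\pi}.
$$

Evaluating the integral in (2.1), with $\tau=\lambda T$, turns the system into

$$
V_\rho(x)=\frac{B}{1+\rho}+\sup_{\tau\ge0}\,e^{-(1+\rho)\tau}\Big(U(xe^\tau)-\frac B{1+\rho}\Big),\tag{2.3}
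$$

$$
(f+|\varphi|)\,U(x)=f\gamma(1+x)+\int V_s(x)\,\nu(ds).\tag{2.4}
$$

**Lemma 1 (Value functions).** *The system (2.1)–(2.2) has a unique solution with $w\in C[0,1]$, and $0\le w\le|\varphi|/f$. Moreover:*

*(i) $V_\rho\ge U\ge\gamma(1+x)$, and $U,V_\rho$ are convex in $x$ with slopes in $[0,\gamma]$.*

*(ii) $w(\pi)$ and $v_\lambda(\pi)$ are nonincreasing and convex, hence continuous, in $f$.*

*(iii) The value $\omega$ solves*

$$
f\omega=h(\omega):=\int\frac{(q-c-r\omega)^+}{r+q}\,\varphi(dq).\tag{2.5}
$$

*As $\kappa$ runs from $0$ to $\infty$, $\omega$ increases strictly from $0$ to $(\bar\lambda-c)/r$, and $f\omega$ decreases strictly. Also, $1\in\mathcal M_\lambda$ if and only if $\lambda>c+r\omega$.*

*Proof.* The coefficients on $w$ in (2.1) are nonnegative and sum to at most one. The expression in braces is continuous in $(\lambda,\pi,T)$ and converges uniformly as $T\to\infty$. Hence
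$$w\mapsto(f+|\varphi|)^{-1}\int v_q\,\varphi(dq)$$
is a contraction of $C[0,1]$. The bounds on $w$ follow from $w\le v_q\le1+\|w\|_\infty$.

Iterate the contraction from $w=0$. By (2.3) and (2.4), each step preserves (i). Each step also preserves (ii), because suprema, positive combinations and products of nonnegative, nonincreasing, convex functions are nonincreasing and convex.

At $\pi=1$, equation (2.1) gives $v_q(1)-\omega=(q-c-r\omega)^+/(r+q)$. This yields (iii), since $h$ is continuous and strictly decreasing until it vanishes at $(\bar\lambda-c)/r$. ∎

Define

$$
D(x,\rho)=f\big(1+\omega-\rho\gamma(1+x)\big)-\Gamma(x,\rho),\qquad \Gamma(x,\rho)=\int(\rho-s)^+V_s(x)\,\nu(ds).\tag{2.6}
$$

**Proposition 1 (Acceptance rule).** *A match $(\lambda,\pi)$ with $\pi>0$ is accepted if and only if $D(x,\rho)>0$. Equivalently,*

$$
\lambda\pi\big(1+w(1)\big)-c>\frac\kappa r\int\Big(1-\frac\lambda q\Big)^+\big(c+rv_q(\pi)\big)\,\varphi(dq).\tag{2.7}
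$$

The left side of (2.7) carries the learning effect, and the right side is the opportunity cost. Only better projects enter the integral, whereas worse projects can also contribute to $w(1)$.

The function $D$ is continuous and strictly decreasing in each of $x$ and $\rho$. Let $x_\rho$ be the root of $D(\cdot,\rho)$, with $x_\rho=0$ if there is none. Then

$$
\mathcal M_\lambda=(\alpha_\lambda(\kappa),1],\qquad \alpha_\lambda(\kappa)=\frac1{1+x_\rho}.
$$

The *cutoff* $\alpha_\lambda(\kappa)$ is continuous in $\lambda$ and in $\kappa$. It is below one exactly when $\lambda>c+r\omega$, and on that range it decreases strictly in $\lambda$.

**Lemma 2 (Boundary of the matching set).** *On the range of $\rho$ where $x_\rho>0$, the product $\rho(1+x_\rho)$ is nonincreasing, and*

$$
V_\rho(x)=\frac{B+C_\rho x^{1+\rho}}{1+\rho}\qquad\text{for }x\le x_\rho.\tag{2.8}
$$

*The coefficient $C_\rho$ is continuous in $\rho$, satisfies $0\le C_\rho x_\rho^{\rho}\le\gamma$, and obeys*

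$$
C_\rho=\frac{f\gamma\,x_\rho^{-\rho}+\int_{s<\rho}C_s\,x_\rho^{\,s-\rho}\,\nu(ds)}{f+\nu\{s<\rho\}}.\tag{2.9}
$$

Both results are proved in Appendix A.1. For $\lambda\ge\bar\lambda$ the integrals in (2.6) and (2.9) vanish, so

$$
x_\rho=\frac{1+\omega}{\rho\gamma}-1,\qquad C_\rho=\gamma x_\rho^{-\rho}.\tag{2.10}
$$

## 3 Rotation of the Matching Set

By (2.10), a higher meeting rate expands the section of the best project. By Lemma 1(iii), it empties the sections of the worst acceptable qualities. In between, the cutoffs interact, because the opportunity cost of one project depends on the stopping rules for all better ones. Nevertheless, the direction of the response changes only once.

**Theorem 1 (Rotation).** *Fix any pool and two meeting rates $\kappa<\tilde\kappa$, with values $\omega<\tilde\omega$. There is a unique pivot $\lambda^*\in(c+r\tilde\omega,\bar\lambda)$ such that*

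$$
\alpha_\lambda(\tilde\kappa)<\alpha_\lambda(\kappa)\ \text{ for }\lambda>\lambda^*,\qquad \alpha_\lambda(\tilde\kappa)>\alpha_\lambda(\kappa)\ \text{ for }c+r\omega<\lambda<\lambda^*.
$$

*The two cutoffs agree at $\lambda^*$. For $\lambda\le c+r\omega$, both sections are empty.*

The proof is in Appendix A.2. It compares the two acceptance rules along the boundary of the intersection of the matching sets. Their difference is monotone as long as easier search lowers the coefficients $C_s$ of all better projects. The recursion (2.9) shows that this can fail only after the boundaries have crossed, and a monotone lower bound then prevents a second crossing.

Let $\pi^*$ be the common cutoff at the pivot. Every newly accepted match has $\lambda>\lambda^*$ and $\pi<\pi^*$. Every newly refused match has $\lambda<\lambda^*$ and $\pi>\pi^*$. Thus easier search makes reputable agents more selective and the others less so.

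## 4 Reswitching

Theorem 1 does not say how the pivot moves. I now fix a match with $c<\lambda<\bar\lambda$ and $\pi>0$, and study

$$
\mathcal K(\lambda,\pi)=\{\kappa>0:\ \pi>\alpha_\lambda(\kappa)\}.
$$

Let $d=c/(\lambda\pi)-1$, which is the net flow loss per expected success. Then (2.6) reads

$$
D=f\omega-df-\Gamma.\tag{4.1}
$$

Acceptance requires $D>0$ and $1\in\mathcal M_\lambda$. It therefore requires

$$
d<\omega<\frac{\lambda-c}{r}.\tag{4.2}
$$

### 4.1 Attainable Patterns

Two reputations organize the answer. One is the myopic cutoff $c/\lambda$, at which $d=0$. The other is

$$
\underline\pi_\lambda=\frac{rc}{\lambda(r+\lambda-c)},
$$

at which $d=(\lambda-c)/r$. This is the cutoff of an agent with uninterrupted access to $\lambda$-projects (Keller, Rady and Cripps, 2005). I call the match *experimental* if $\underline\pi_\lambda<\pi<c/\lambda$.

**Theorem 2 (Reswitching).** *Fix $r$, $c$, $\lambda>c$ and $\pi\in(0,1]$, and consider pools with $\bar\lambda>\lambda$.*

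*(i) If $\pi\le\underline\pi_\lambda$, then $\mathcal K(\lambda,\pi)$ is empty for every such pool.*

*(ii) If $\pi\ge c/\lambda$, then for every such pool $\mathcal K(\lambda,\pi)=(0,k)$ for some finite $k\ge0$.*

*(iii) If the match is experimental, then a set $O\subset(0,\infty)$ equals $\mathcal K(\lambda,\pi)$ for some such pool if and only if $O$ is open, bounded, and bounded away from zero.*

*In (iii), the pool can be chosen to consist of an atom at $\lambda$, one superior atom, and inferior projects that an agent with reputation $\pi$ refuses at every meeting rate.*

*Proof.* Part (i) follows from (4.2). In part (ii), $d\le0$, so Lemma 1 shows that (4.1) is strictly decreasing in $\kappa$. The set $\mathcal K$ is open by continuity, and bounded by (4.2) and Lemma 1(iii). The last two facts also apply in part (iii), where $\omega>d>0$ keeps $\kappa$ away from zero. The construction of the pool is in Appendix A.3. ∎

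The construction uses the asymmetry noted after (2.7). An inferior type $q$ is useful to a proven agent only while $q>c+r\omega$. It therefore adds to the reward for success over a limited range of meeting rates. By placing inferior types suitably, one can make this reward overtake the opportunity cost, and fall behind it, at prescribed rates.

**Example 1 (Three types).** Let $r=0.1$ and $c=1$. The pool has qualities $4,\,2,\,1.2$ with masses $1,\,3,\,40$. Consider the match $(\lambda,\pi)=(2,1/4)$, for which $d=1$. Here

$$
h(\omega)=\frac{(30-\omega)^+}{41}+\frac{(10-\omega)^+}{7}+\frac{40\,(2-\omega)^+}{13},\qquad \kappa=\frac{\omega}{10\,h(\omega)}.
$$

Also, $D=h(\omega)(1-1/\omega)-\Gamma$ and $\Gamma=V_{1/40}(3)/40$. Lemma 1(i), (2.8) and (2.10) give $1\le\Gamma\le1+\omega/41$. These bounds settle each column below.

| $\omega$ | 1 | 1.5 | 2 | 4 | 6 |
|---|---|---|---|---|---|
| $\kappa$ | 0.020 | 0.044 | 0.110 | 0.268 | 0.519 |
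| $h(\omega)(1-1/\omega)$ | 0 | 1.149 | 0.913 | 1.118 | 0.964 |
| Decision | refuse | accept | refuse | accept | refuse |

Since $\underline\pi_{1.2}=5/18>1/4$, the agent never accepts the third type at her current reputation.

### 4.2 Number and Size of the Swings

By Lemma 1(ii), the term $-df-\Gamma$ in (4.1) is concave in $f$. Reswitching is therefore possible only if $f\omega$ fails to be concave. In a finite pool, this happens only at the meeting rates where a proven agent drops a type.

**Theorem 3 (Number of intervals).** *Let $c<\lambda<\bar\lambda$. If the pool has exactly $m$ support points in $(c,\lambda)$, then $\mathcal K(\lambda,\pi)$ has at most $m+1$ connected components, for every $\pi$. For every experimental match and every $m\ge0$, some pool with $m+2$ types attains this bound.*

*Proof.* By (4.2), only $\omega<(\lambda-c)/r$ matters. The points $(q-c)/r$ of the $m$ inferior types cut this range into $m+1$ intervals. On each of them, $h(\omega)=h_0-h_1\omega$ with constants $h_0,h_1>0$. Equation (2.5) then gives

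$$
f\omega=\frac{h_0f}{f+h_1},
$$

which is strictly concave in $f$. So $D$ is strictly concave on each of the corresponding intervals of $f$, and is positive on a connected subset of each. Attainment is shown in Appendix A.3. ∎

A rich pool can thus make a section expand many times. The expansions cannot all be large.

**Proposition 2 (Size of the swings).** *For every pool and every $\lambda>c$, the product $(1+\omega)\,\alpha_\lambda(\kappa)$ is nondecreasing in $\kappa$. Consequently, if $\kappa_1<\kappa_1'\le\kappa_2<\dots\le\kappa_n<\kappa_n'$ and $\alpha_\lambda(\kappa_n')<1$, then*

$$
\prod_{i=1}^n\frac{\alpha_\lambda(\kappa_i)}{\alpha_\lambda(\kappa_i')}<\frac{c/\lambda}{\underline\pi_\lambda}.
$$

*Proof.* Let $\kappa<\tilde\kappa$, mark the second economy by tildes, and put $g=(1+\tilde\omega)/(1+\omega)$. Lemma 1(iii) gives $1<g<\tilde\omega/\omega<f/\tilde f$. Define $y$ by $1+y=g(1+x_\rho)$. Since $D(x_\rho,\rho)\le0$, and $\Gamma$ is nondecreasing in $x$ and $\kappa$,

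$$
\tilde D(y,\rho)\le\frac{g\tilde f}{f}\,\Gamma(x_\rho,\rho)-\tilde\Gamma(y,\rho)\le0 .
$$

Hence $\alpha_\lambda(\tilde\kappa)\ge\alpha_\lambda(\kappa)/g$, which is the first claim. Multiplying these inequalities bounds the product by the value of $1+\omega$ at $\kappa_n'$. That value is less than $1+(\lambda-c)/r=(c/\lambda)/\underline\pi_\lambda$. ∎

## 5 The U-Shaped Response

Call a pool *regular* if $\Phi^{-1/2}$ is convex on $(c,\bar\lambda)$, where $\Phi(q)=\varphi((q,\infty))$. A pool with log-concave $\Phi$ is regular, since $\Phi^{-1/2}$ is then log-convex. This covers every pool with a log-concave density, because such a density has a log-concave survival function (see Bagnoli and Bergstrom, 2005).

**Lemma 3 (Regular pools).** *If the pool is regular, then $f\omega$ is strictly concave in $f$ on $(0,\infty)$.*

The proof is in Appendix A.4. For $c<\lambda<\bar\lambda$, Lemma 1(iii) shows that $\alpha_\lambda(\kappa)=1$ exactly when

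$$
\kappa\ge\bar\kappa_\lambda:=(\lambda-c)\Big/\int\frac{(q-\lambda)^+}{r+q}\,\varphi(dq).
$$

**Theorem 4 (U-shape).** *Let $c<\lambda<\bar\lambda$.*

*(i) For every pool, $\alpha_\lambda(\kappa)\to c/\lambda$ as $\kappa\to0$. The cutoff is non-monotone in $\kappa$ if and only if*

$$
\int\frac{q-c}{r+q}\,\varphi(dq)>\int_{q>\lambda}\frac{q-\lambda}{\lambda(r+q)}\left[r+c+(\lambda-c)\Big(\frac{\lambda-c}{q-c}\Big)^{r/q}\right]\varphi(dq).\tag{5.1}
$$

*Otherwise it is strictly increasing on $(0,\bar\kappa_\lambda]$.*

*(ii) Suppose that (5.1) holds, and that either $\varphi((c,\lambda))=0$ or the pool is regular. Then there is $\kappa^\circ_\lambda\in(0,\bar\kappa_\lambda)$ such that $\alpha_\lambda$ is strictly decreasing on $(0,\kappa_\lambda^\circ]$ and strictly increasing on $[\kappa_\lambda^\circ,\bar\kappa_\lambda]$.*

*Proof.* (i) As $\kappa\to0$, Lemma 1 gives $w\to0$ uniformly. So $D/f\to-d$ at every $\pi>0$, and $\alpha_\lambda\to c/\lambda$.

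For $\pi\ge c/\lambda$, the function $D$ is strictly decreasing in $\kappa$. Taking $\pi=\alpha_\lambda(\kappa)$ shows that once the cutoff is at least $c/\lambda$, it increases strictly until it reaches one. It is therefore non-monotone exactly when it falls below $c/\lambda$ somewhere. This happens exactly when, at $\pi=c/\lambda$, the limit of $D=h(\omega)-\Gamma$ as $\kappa\to0$ is positive.

The limit of $h(\omega)$ is the left side of (5.1). In the limit, (2.3) has $U(y)=\gamma(1+y)$ and $B=1+\gamma$. For $s=r/q<\rho$, its supremum is reached when the odds equal $y_s=1/(s\gamma)-1=(q-c)/c$. Thus, uniformly in $s$,

$$
V_s(x)\to\frac{1+\gamma+\gamma x\,(x/y_s)^s}{1+s}.
$$

Substitute $x=(\lambda-c)/c$ and $\frac{\rho-s}{1+s}=\frac{r(q-\lambda)}{\lambda(r+q)}$. The limit of $\Gamma$ is then the right side of (5.1).

(ii) For every $\pi$, the function $D$ is strictly concave in $f$ on the range $\kappa<\bar\kappa_\lambda$. This follows from the proof of Theorem 3 with $m=0$, or from Lemma 3. Take $\kappa_1<\kappa_2<\kappa_3<\bar\kappa_\lambda$ and $\pi=\max\{\alpha_\lambda(\kappa_1),\alpha_\lambda(\kappa_3)\}$. Then $D\ge0$ at $\kappa_1$ and $\kappa_3$, so $D>0$ at $\kappa_2$, which means $\alpha_\lambda(\kappa_2)<\pi$. Hence $\alpha_\lambda$ is strictly quasi-convex on $(0,\bar\kappa_\lambda)$. It is also continuous and non-monotone, so it has the stated shape. ∎

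**Corollary 1 (Two types).** *In the two-type economy no match reswitches. The cutoff of the $a$-project is U-shaped in $\kappa$ if*

$$
\frac{\varphi_a}{\varphi_b}\,\frac{(\lambda_a-c)(r+\lambda_b)}{r+\lambda_a}+\lambda_b-c>\frac{\lambda_b-\lambda_a}{\lambda_a}\left[r+c+(\lambda_a-c)\Big(\frac{\lambda_a-c}{\lambda_b-c}\Big)^{r/\lambda_b}\right].
$$

*Otherwise it increases strictly until it reaches one.*

The bracket in (5.1) is less than $r+\lambda$. Comparing the integrands shows that (5.1) holds whenever $r\le\lambda(\lambda-c)/(\bar\lambda-\lambda)$. It fails for large $r$, since its left side tends to zero and its right side does not. A non-monotone cutoff is thus the rule for a sufficiently patient agent.

## 6 Concluding Remarks

I have characterized how the matching set responds to the meeting rate when ability is binary and breakthroughs are conclusive. Between any two rates, it rotates around one pivot. Over many rates, an experimental match can enter and leave in any pattern allowed by Theorem 2, and the number of its returns is at most the number of inferior types.

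Pourbabaee (2024) suggests that reducing frictions first encourages low-quality projects and later discourages them. Theorem 4 confirms this, under condition (5.1), for the worst project in a pool and for every project below the top of a regular pool. In other pools, the loss of a match after one reduction in frictions need not predict the effect of the next. That effect can depend on projects the agent would consider only after proving herself.

The proofs use the fact that every success leads to the same continuation value, and that the meeting rate does not depend on reputation. I make no claim about rotation when either assumption is dropped.

## A Proofs

### A.1 Proofs of Proposition 1 and Lemma 2

I write the stopping problem as the maximization of a ratio, a standard device (see Beibel and Lerche, 1997). For $x>0$, equation (2.3) says

$$
V_s(x)=\frac B{1+s}+x^{1+s}\sup_{y\ge x}G_s(y),\qquad G_s(y)=\frac{U(y)-B/(1+s)}{y^{1+s}}.
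$$

Let $\mathcal A(x)=\{s>0:V_s(x)>U(x)\}$. Then $s\in\mathcal A(x)$ if and only if $G_s(x)<\sup_{y\ge x}G_s(y)$.

Let $E$ be the set of $x>0$ at which $U$ is differentiable. Its complement is countable by convexity. For $x\in E$, define $R(x)$ by

$$
B+xU'(x)=\big(1+R(x)\big)U(x).\tag{A.1}
$$

Then $G_s'(x)=x^{-2-s}U(x)\big(R(x)-s\big)$. In particular, every $s\in(0,R(x))$ belongs to $\mathcal A(x)$.

Extend $D(x,\cdot)$ to all real arguments by (2.6). It is positive at zero and decreases at a rate of at least $f\gamma(1+x)$. Its root $\hat R(x)>0$ is continuous and strictly decreasing in $x\ge0$. I show that $R=\hat R$ on $E$.

**Step 1: $R\ge\hat R$.** Fix $x\in E$. By Lemma 1(i), one-sided derivatives pass through the integral in (2.4). Each $V_s$ is convex and their integral is differentiable at $x$. So $V_s$ is differentiable at $x$ for $\nu$-almost every $s$.

If such an $s$ is not in $\mathcal A(x)$, then $V_s-U$ has a minimum at $x$, so $V_s'(x)=U'(x)$. Cancelling these terms gives

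$$
\begin{aligned}
\big(f+\nu(\mathcal A(x))\big)U(x)&=f\gamma(1+x)+\int_{\mathcal A(x)}V_s(x)\,\nu(ds),\\
\big(f+\nu(\mathcal A(x))\big)U'(x)&=f\gamma+\int_{\mathcal A(x)}V_s'(x)\,\nu(ds).
\end{aligned}\tag{A.2}
$$

If $s\in\mathcal A(x)$, the supremum of $G_s$ is locally constant in $x$, so $B+xV_s'(x)=(1+s)V_s(x)$. Substituting (A.2) into (A.1) now yields

$$
f\big(1+\omega-R(x)\gamma(1+x)\big)=\int_{\mathcal A(x)}\big(R(x)-s\big)V_s(x)\,\nu(ds).
$$

Since $\mathcal A(x)$ contains $(0,R(x))$, this is

$$
D(x,R(x))=-\int_{\mathcal A(x)}\big(s-R(x)\big)^+V_s(x)\,\nu(ds)\le0.\tag{A.3}
$$

Hence $R(x)\ge\hat R(x)$.

**Step 2: $R\le\hat R$.** Fix $x\in E$ and let $\bar R=\sup\{R(y):y\in E,\ y\ge x\}$. Lemma 1(i) gives $\bar R\le B/\gamma$. For $s\ge\bar R$, the locally Lipschitz function $G_s$ is nonincreasing on $[x,\infty)$. Thus $\mathcal A(y)\subset(0,\bar R)$ for all $y\ge x$.

Also $V_s(y)\le\bar v\,(1+y)$, where $\bar v=1+\gamma+\|w\|_\infty$. For $y\in E$ with $y\ge x$, equation (A.3) therefore gives

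$$
f\gamma\big(R(y)-\hat R(y)\big)\le-\frac{D(y,R(y))}{1+y}\le\bar v\,|\varphi|\,\big(\bar R-R(y)\big).
$$

Let $R(y)$ approach $\bar R$, and use $\hat R(y)\le\hat R(x)$. It follows that $R(x)\le\bar R\le\hat R(x)$.

**Step 3: the acceptance rule.** By (A.1), $U'$ agrees on $E$ with a continuous function. So $U$ is continuously differentiable on $(0,\infty)$. The derivative $G_\rho'$ has the sign of the strictly decreasing function $\hat R-\rho$. Hence $\rho\in\mathcal A(x)$ if and only if $\rho<\hat R(x)$, that is, $D(x,\rho)>0$.

At $x=0$ we have $V_\rho(0)=\max\{U(0),B/(1+\rho)\}$. Letting $x\to0$ in (A.1) gives $B=(1+\hat R(0))U(0)$, so the same rule holds there. Multiplying $D>0$ by $\lambda\pi/f$ gives (2.7). This proves Proposition 1.

**Step 4: the boundary.** If $x_\rho>0$, then $G_\rho$ is maximized at $x_\rho$. By (A.1), this gives (2.8) with $C_\rho=U'(x_\rho)x_\rho^{-\rho}$. Continuity and the bounds on $C_\rho$ follow. At $x=x_\rho$ we have $\mathcal A(x)=(0,\rho)$ and $V_s'(x)=C_sx^s$ for $s<\rho$. So the second line of (A.2) is (2.9).

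Finally, $D(x_\rho,\rho)=0$ can be written as

$$
f(1+\omega)=\rho(1+x_\rho)\left[f\gamma+\int\Big(1-\frac s\rho\Big)^+\frac{V_s(x_\rho)}{1+x_\rho}\,\nu(ds)\right].
$$

The ratio $V_s(x)/(1+x)$ is nonincreasing in $x$, because it is at least $\gamma$ while the slope of $V_s$ is at most $\gamma$. As $x_\rho$ decreases in $\rho$, the bracket is nondecreasing in $\rho$. Hence $\rho(1+x_\rho)$ is nonincreasing. ∎

### A.2 Proof of Theorem 1

Tildes refer to $\tilde\kappa$, so $\tilde f<f$. Put $\rho_0=r/\bar\lambda$ and $\rho_1=r/(c+r\tilde\omega)>\rho_0$. For $\rho\ge\rho_1$ the section at $\tilde\kappa$ is empty, and the claims follow from Lemma 1(iii).

On $(0,\rho_1)$, both $x_\rho$ and $\tilde x_\rho$ are positive. Their continuous difference $x_\rho-\tilde x_\rho$ is negative on $(0,\rho_0]$ by (2.10). It is positive near $\rho_1$, because $\tilde x_{\rho_1}=0<x_{\rho_1}$. It suffices to show that, on $[\rho_0,\rho_1)$, it has the sign of a strictly increasing function.

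**Step 1: a comparison function.** Let $y_\rho=\min\{x_\rho,\tilde x_\rho\}$. It is strictly decreasing, and $\rho(1+y_\rho)$ is nonincreasing by Lemma 2. Define

$$
Q(\rho)=D(y_\rho,\rho)-\tilde D(y_\rho,\rho).
$$

The term belonging to the economy with the smaller root vanishes. The other is positive unless the roots coincide. So $Q(\rho)$ has the sign of $x_\rho-\tilde x_\rho$. With $\Delta_s=\tilde V_s-V_s\ge0$,

$$
Q(\rho)=f(1+\omega)-\tilde f(1+\tilde\omega)-(f-\tilde f)\gamma\rho(1+y_\rho)+\int_{s<\rho}(\rho-s)\,\Delta_s(y_\rho)\,\nu(ds).\tag{A.4}
$$

**Step 2: a monotone lower bound.** By (2.8),

$$
\Delta_s(y)=\frac{\tilde\omega-\omega+(\tilde C_s-C_s)\,y^{1+s}}{1+s}\qquad\text{for }y\le y_s.
$$

This is affine in $y^{1+s}$, positive at $0$, and nonnegative at $y_s$. Hence $\underline\Delta_s(y)=\min\{\Delta_s(y),\Delta_s(0)\}$ is positive and nonincreasing on $[0,y_s)$. It equals $\Delta_s(y)$ there if $\tilde C_s\le C_s$.

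Define $\underline Q$ by replacing $\Delta_s$ with $\underline\Delta_s$ in (A.4). Then $\underline Q\le Q$. The terms outside the integral are nondecreasing in $\rho$. The integrand is positive and strictly increasing in $\rho$ for $s<\rho$, and $\nu\{s<\rho\}>0$ for $\rho>\rho_0$. So $\underline Q$ is strictly increasing on $[\rho_0,\rho_1)$.

**Step 3: $Q$ and $\underline Q$ have the same sign.** If $\tilde C_\rho<C_\rho$ on all of $(0,\rho_1)$, then $Q=\underline Q$. Otherwise, let $\rho^\dagger$ be the smallest $\rho$ with $\tilde C_\rho\ge C_\rho$. It exists and exceeds $\rho_0$, by continuity and (2.10). On $(0,\rho^\dagger]$ we have $Q=\underline Q$.

I claim that $Q(\rho^\dagger)>0$. Suppose not, and write $\rho=\rho^\dagger$ and $x=x_\rho\le\tilde x_\rho$. For $s<\rho$ we have $0\le\tilde C_s<C_s$. Also $C_sx^s<\gamma$, since $x<x_s$. Applying (2.9) in both economies,

$$
\tilde C_\rho\le x^{-\rho}\,\frac{\tilde f\gamma+\int_{s<\rho}C_sx^s\,\nu(ds)}{\tilde f+\nu\{s<\rho\}}<x^{-\rho}\,\frac{f\gamma+\int_{s<\rho}C_sx^s\,\nu(ds)}{f+\nu\{s<\rho\}}=C_\rho .
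$$

The first inequality holds because all powers of $x_\rho$ in (2.9) are negative. The second holds because replacing $\tilde f$ by $f$ moves weight in the average from values below $\gamma$ to $\gamma$. This contradicts the definition of $\rho^\dagger$.

For $\rho>\rho^\dagger$, it follows that $Q(\rho)\ge\underline Q(\rho)>\underline Q(\rho^\dagger)>0$. Thus $Q$ and $\underline Q$ have the same sign throughout. The difference $x_\rho-\tilde x_\rho$ therefore has a unique zero $\rho^*\in(\rho_0,\rho_1)$, and the pivot is $\lambda^*=r/\rho^*$. ∎

### A.3 Constructions for Theorems 2 and 3

Fix an experimental match $(\lambda,\pi)$, with its associated $\rho$, $x$ and $d$. Write $z=1/\omega$ and $z_q=r/(q-c)$. Being experimental means that $d>0$ and $z_\lambda<1/d$.

**Step 1: pools are convex functions.** Equation (2.5) is equivalent to

$$
f=F(z):=\int\frac{q-c}{r+q}\,(z-z_q)^+\,\varphi(dq).\tag{A.5}
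$$

Conversely, let $F$ be a nonzero convex function on $(0,\infty)$ that vanishes near zero and is affine for large $z$. Its second derivative is a finite measure with compact support. Transport this measure by $z\mapsto q=c+r/z$ and multiply it by $(r+q)/(q-c)$. The result is a pool satisfying (A.5), whose atoms correspond to the kinks of $F$.

**Step 2: the acceptance frontier.** Choose $\lambda_b>\lambda$ so large that

$$\eta:=(1+d)(1-\lambda/\lambda_b)>1,$$

and put $\rho_b=r/\lambda_b$. Consider pools with mass $\varphi_b>0$ at $\lambda_b$ and all remaining mass in $(c,\lambda]$.

If $z\ge1/d$, the match is refused by (4.2). If $z<1/d$, then

$$X(\omega):=\frac{1+\omega}{\rho_b\gamma}-1>x,$$

because $1+\omega>1+d=\rho\gamma(1+x)$. By (2.8) and (2.10),

$$
V_{\rho_b}(x)=Y(\omega):=\frac{1+\gamma+\omega+\gamma x^{1+\rho_b}X(\omega)^{-\rho_b}}{1+\rho_b}.
$$

Hence, by (4.1), the match is accepted if and only if

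$$
z<1/d\quad\text{and}\quad F(z)>\Psi(z):=\varphi_b(\rho-\rho_b)\,\frac{zY(1/z)}{1-dz}.\tag{A.6}
$$

The frontier $\Psi$ does not depend on the part of the pool in $(c,\lambda]$.

For every $\omega>d$, the formula for $Y$ is convex in $x$ and tangent to $\gamma(1+x)$ at $x=X(\omega)$. So $Y\ge\gamma(1+x)$. The function $Y$ is also smooth and convex in $\omega$, which makes $zY(1/z)$ convex in $z$. The formula shows that $zY(1/z)$ is positive and increasing. Consequently, on $(0,1/d)$,

$$
\Psi''>0,\qquad \frac{\Psi'(z)}{\Psi(z)}\ge\frac d{1-dz},\qquad \Psi(z)>\eta\,\varphi_b z,\qquad \lim_{z\uparrow1/d}\Psi(z)=\infty .\tag{A.7}
$$

Let $\ell_u$ denote the tangent line of $\Psi$ at $u$.

**Step 3: proof of Theorem 2(iii).** Let $O$ be open, bounded, and bounded away from zero, and put $O'=\{r/\kappa:\kappa\in O\}$. Let $F_0$ be the function (A.5) of the pool with mass $\varphi_b$ at $\lambda_b$ and mass $(\eta-1)\varphi_b$ at $\lambda$. On $(0,1/d)$,

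$$F_0(z)\le\eta\varphi_bz<\Psi(z).$$

By (A.7), the root of $\ell_u$ lies in $[2u-1/d,\,u)$, so it tends to $1/d$ as $u\uparrow1/d$. It does not depend on $\varphi_b$. Moreover, $c+rd<\lambda$ implies

$$
\underline\pi_{c+rd}=\frac{c}{(c+rd)(1+d)}>\frac c{\lambda(1+d)}=\pi .
$$

We can therefore fix $u_0<1/d$ such that the root $\zeta$ of $\ell_{u_0}$ satisfies $\zeta>z_\lambda$ and $\underline\pi_{c+r/\zeta}>\pi$. Next choose $\varphi_b$ small, and then $u_1\in(u_0,1/d)$, so that the closure of $O'$ lies in $(\Psi(u_0),\Psi(u_1))$.

Take a smooth function $\chi\ge0$ on $\mathbb R$ that is positive exactly on $O'$. A sum of bump functions with sufficiently fast decaying coefficients will do. Put $\xi(y)=y+\varepsilon\chi(y)$. For small $\varepsilon>0$, the map $\xi$ is an increasing bijection of $\mathbb R$. Also, $\xi\circ\Psi$ is convex on $[u_0,u_1]$, since $\Psi''$ is bounded away from zero there. As $\xi$ fixes every point outside $O'$, it maps $O'$ onto itself. Define

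$$
P=\begin{cases}\ell_{u_0}&\text{on }(0,u_0],\\ \xi\circ\Psi&\text{on }[u_0,u_1],\\ \ell_{u_1}&\text{on }[u_1,\infty),\end{cases}\qquad\qquad F=\max\{F_0,P\}.
$$

The pieces of $P$ join with equal slopes, so $P$ and $F$ are convex. The function $F$ equals $F_0$ on $(0,\zeta]$ and is affine for large $z$. By Step 1, it comes from a pool made of the two original atoms and of qualities $q\le c+r/\zeta<\lambda$. For these qualities $\underline\pi_q>\pi$, because $\underline\pi_q$ decreases in $q$. By Theorem 2(i), they are never accepted at reputation $\pi$.

On $(0,1/d)$, the function $F_0$ and both tangent lines lie weakly below $\Psi$. So (A.6) holds exactly when $z\in[u_0,u_1]$ and $\Psi(z)\in O'$. On this interval $F=\xi\circ\Psi$, so the condition is equivalent to $F(z)\in O'$. Outside this interval $F(z)\notin O'$, because $F$ is nondecreasing and $F(u_i)=\Psi(u_i)$ for $i=0,1$.

Since $f=F(z)$, the match is accepted if and only if $f\in O'$. That is, $\mathcal K(\lambda,\pi)=O$. ∎

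**Step 4: attainment in Theorem 3.** Take $\varphi_b=1$, and let $F_b$ be the function (A.5) of this atom alone. By (A.7), the ratio

$$\frac{\Psi(z)-F_b(z)}{z-z_\lambda}$$

is positive on $(z_\lambda,1/d)$ and diverges at both ends. Let $\sigma>0$ be its minimum, attained at a point that I again call $u_0$. Then $F_1=F_b+\sigma(z-z_\lambda)^+$ lies weakly below $\Psi$ and coincides with $\ell_{u_0}$ on $[z_\lambda,\infty)$.

Choose $u_0<u_1<\dots<u_m<1/d$, and put

$$
F=\max\{F_1,\ell_{u_1},\dots,\ell_{u_m}\}+\varepsilon(z-z_\lambda)^+ .
$$

The kinks of $F$ are $z_{\lambda_b}$, $z_\lambda$, and one point in each interval $(u_{i-1},u_i)$. Its pool thus has $m+2$ types, of which $m$ are below $\lambda$.

For every $\varepsilon>0$ we have $F>\Psi$ at $u_0,\dots,u_m$. For small $\varepsilon$, strict convexity of $\Psi$ gives $F<\Psi$ at the $m$ kinks between these points. By (A.6), $\mathcal K(\lambda,\pi)$ has at least $m+1$ components, and hence exactly $m+1$. ∎

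### A.4 Proof of Lemma 3

Let $t_0=r+c$, $t_1=r+\bar\lambda$, and $t=t_0+r\omega\in(t_0,t_1)$. Put $n(y)=y\,\Phi(y-r)^{-1/2}$. As a product of positive, nondecreasing, convex functions, $n$ is convex, and its slope is positive. By Fubini's theorem,

$$
h(\omega)=\int\Big(1-\frac t{r+q}\Big)^+\varphi(dq)=t\int_t^{t_1}\frac{dy}{n(y)^2}=:\frac{t}{N(t)}.
$$

Equation (2.5) then reads $\kappa=(1-t_0/t)N(t)$.

The derivative $N'=N^2/n^2$ is locally Lipschitz, and almost everywhere

$$N''=\frac{2N^2}{n^4}\,(N-nn').$$

Convexity gives $n(y)\ge n(t)+n'(t)(y-t)$. Integrating this bound yields $1/N\le1/(nn')$, so $N''\ge0$. Since $\Phi$ is nonincreasing and $t_1$ is finite, we also have $1/N<\Phi(t-r)/t=t/n^2$. This says that $tN'>N$. Therefore, almost everywhere,

$$
\frac{d^2\kappa}{dt^2}=\Big(1-\frac{t_0}t\Big)N''+\frac{2t_0}{t^3}\,(tN'-N)>0 .
$$

So $\kappa$ is an increasing, strictly convex function of $\omega$, and its inverse $\omega(\kappa)$ is strictly concave. The transformation from $\omega(\kappa)$ to $f\,\omega(r/f)$ preserves strict concavity, which proves the lemma. ∎

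## References

Bagnoli, M. and T. Bergstrom (2005). Log-concave probability and its applications. *Economic Theory* 26, 445–469.

Beibel, M. and H. R. Lerche (1997). A new look at optimal stopping problems related to mathematical finance. *Statistica Sinica* 7, 93–108.

Burdett, K. and J. Ondrich (1985). How changes in labor demand affect unemployed workers. *Journal of Labor Economics* 3, 1–10.

Keller, G., S. Rady and M. Cripps (2005). Strategic experimentation with exponential bandits. *Econometrica* 73, 39–68.

McCall, J. J. (1970). Economics of information and job search. *Quarterly Journal of Economics* 84, 113–126.

Mortensen, D. T. (1977). Unemployment insurance and job search decisions. *Industrial and Labor Relations Review* 30, 505–517.

Pourbabaee, F. (2024). Reputation, learning and project choice in frictional economies. arXiv:2201.01813, version of May 2024.

Samuelson, P. A. (1966). A summing up. *Quarterly Journal of Economics* 80, 568–583.

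van den Berg, G. J. (1994). The effects of changes of the job offer arrival rate on the duration of unemployment. *Journal of Labor Economics* 12, 478–498.

Wu, N. (2026). Solving problems of unknown difficulty. arXiv:2604.00156.
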